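# Matroid Semi-Bandits with Switching Costs: Minimax Regret from Greedy Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly selects a basis of a matroid, observes the adversarial losses of the selected arms, and pays one unit for every arm it replaces. Each loss is a known price plus an unknown term in $[0,1]$. For every matroid, we show that the minimax regret over long horizons, in the worst case over prices, is $\Lambda T^{2/3}$ up to logarithmic factors. The coefficient $\Lambda$ is the largest value of $\sum_j|L_j|^{1/3}$ over runs of the greedy algorithm, where $L_j$ is the set of arms that become infeasible at step $j$. The same rate holds with zero prices for spanning trees of every graph, nested quotas of bounded depth, and paving matroids. The upper bound improves on batching by a factor that can be polynomial in the rank.

## 1 INTRODUCTION

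Many online decisions consist of several coupled choices. A network operator maintains a spanning tree, a retailer fills a display subject to category quotas, and a server keeps a limited set of models in memory. Matroid semi-bandits describe all of these problems: the feasible sets are the bases of a matroid, and only the selected arms return feedback. In each case, replacing an arm is costly.

For a single choice per round, the effect of this cost is well understood. It raises the adversarial regret from order $\sqrt T$ to order $T^{2/3}$, up to logarithms (Dekel et al., 2014). For $r$ coupled choices among $K$ arms, the standard remedy is to hold each action for a batch of rounds. This gives regret $O(K^{1/3}r^{2/3}T^{2/3})$ whatever the constraints are.

Dong and Tan (2024) studied the case in which every $r$-subset is feasible, and left other action sets for future work. Their question has an unusual feature. Arms played together are observed together, so they can be compared without switching. The constraints decide which comparisons are available. We therefore ask: *which property of the constraints determines the regret?*

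### 1.1 CONTRIBUTIONS AND ORGANIZATION

After the preliminaries (Section 2), we define the coefficient $\Lambda(M)$ of a matroid $M$ (Section 3). Our central result (Section 4) is the regret bound

$$O\big(\Lambda(M)(\log K)^{1/3}T^{2/3}+K^{36}T^{1/3}\big),$$

valid for every matroid and every price vector. We then prove a lower bound of $\Omega(\Lambda(M)T^{2/3}/\log T)$ for every matroid under suitable prices (Section 5). For graphic matroids, bounded-depth laminar matroids and paving matroids, the lower bound also holds with losses in $[0,1]$, up to one more logarithm.

The results have three limitations. The bounds meet once $T$ exceeds a large polynomial in $K$, which we have not optimized. The upper bound uses minimax duality and does not give an efficient algorithm. Finally, for an arbitrary matroid with all prices equal to zero, our upper and lower bounds need not match.

### 1.2 BACKGROUND AND RELATED WORK

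With full information, switching costs leave the $\sqrt T$ rate intact (Kalai and Vempala, 2005; Geulen et al., 2010). With bandit feedback, Arora et al. (2012) obtained $T^{2/3}$ by batching. Dekel et al. (2014) nearly matched this using a multi-scale random walk, which our lower bound also uses, and Gan (2026) determined the remaining logarithmic factor. Cesa-Bianchi et al. (2026) treat feedback graphs. Shi et al. (2022) showed that observing two arms at once restores $\sqrt T$ when only one of them is charged. In our problem every observed arm is charged.

The closest work is Dong and Tan (2024), who prove the batching bound, up to logarithms, for $r$-subsets. For general action sets it follows by batching the algorithm of Audibert et al. (2014). Their Theorem 2 also states a lower bound of $\Omega((Kr)^{1/3}T^{2/3}/\log T)$ for $r$-subsets. That statement is incompatible with our Theorem 1, as one sees by taking $K=3r$ and $T=K^{108}$. Their construction gives each arm its own noise, and our policy profits from persistent differences between interchangeable arms.

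Several of our tools have precedents. The layers $L_j$ are the matroid case of the marginal infeasibility sets that Fiez et al. (2018) use to analyze greedy matching. We bound adversarial regret through the movement of a posterior, following Russo and Van Roy (2016), Bubeck et al. (2015), and Lattimore and Szepesvári (2019). Logarithmic potentials for semi-bandits appear in Wei and Luo (2018). Our loss-dependent move within an epoch is related to the shrinking dartboard of Geulen et al. (2010) and to the random switching times and detours of Gan (2026).

## 2 PRELIMINARIES

Let $M$ be a matroid of rank $r$ on a set $E$ of $K\ge2$ arms. For a vector $z$, write $z(S)=\sum_{e\in S}z_e$. Norms are Euclidean, and $O,\Omega,\Theta$ hide absolute constants.

The learner knows $M$, the horizon $T$, and a price vector $c\in\mathbb R^E$. An oblivious adversary fixes losses $\ell_t\in c+[0,1]^E$. In round $t$ the learner selects a basis $A_t$ and observes $\ell_t(e)$ for $e\in A_t$.

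**Definition 1.** The minimax regret is

$$R_T(M,c)=\inf_{\text{policies}}\ \sup_{\ell}\ \mathbb E\Big[\sum_{t=1}^T\ell_t(A_t)+\sum_{t=2}^T|A_t\setminus A_{t-1}|-\min_{A}\sum_{t=1}^T\ell_t(A)\Big],$$

where the minimum is over bases. The usual model has $c=0$.

### 2.1 MATROIDS

We write $\mathrm{rk}$ for rank, $\mathrm{cl}$ for closure, $M|S$ for restriction and $M/S$ for contraction (Oxley, 2011). The matroid $U_{1,k}$ consists of $k$ parallel arms. By Edmonds (1970), the convex hull of the indicator vectors of the bases is

$$P(M)=\{z:\ z(E)=r,\ \ z(S)\le \mathrm{rk}(S)\text{ for all }S\subseteq E\}.$$

Hence, for any $z\in P(M)$, we can draw a random basis with mean $z$.

To *split* $M$ along $S$ is to replace it by $M|S\oplus M/S$. The bases that survive are exactly those with $|A\cap S|=\mathrm{rk}(S)$.

### 2.2 TECHNICAL CHALLENGES

The first obstacle is *hidden product structure*. A connected matroid can contain many separate bandit problems, and the adversary decides which ones arise.

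**Example 1.** Let the arms be the edges of the complete graph on $n$ vertices. In $M_1$ the bases are the spanning trees. In $M_2$ they are all sets of $n-1$ edges. Batching gives $O(n^{4/3}T^{2/3})$ for both.

Suppose that half of the vertices are joined by a tree of low-loss edges, the edges between the two halves have medium loss, and all other edges have high loss. In $M_1$, each remaining vertex then needs exactly one edge into the tree. This creates about $n/2$ bandit problems, each of which can be masked by its own noise. In $M_2$, the learner could move its selections to whichever vertex currently has the lowest noise.

The second obstacle is *persistent variation*. To save switches, the learner must hold most arms for long epochs. Loss differences can accumulate over a whole epoch, so their estimates have large second moments. We offset these with a gain of the same quadratic order.

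## 3 GREEDY LAYERS

Suppose that the greedy algorithm accepts $a_1,\dots,a_r$ in this order. Every ordered basis arises in this way. The $j$-th *layer* consists of the unselected arms that become infeasible at step $j$:

$$L_j=\mathrm{cl}\{a_1,\dots,a_j\}\setminus\big(\mathrm{cl}\{a_1,\dots,a_{j-1}\}\cup\{a_j\}\big).$$

**Definition 2.** Let

$$\Lambda(M)=\max_{(a_1,\dots,a_r)}\sum_{j=1}^r|L_j|^{1/3}.$$

Let $\gamma(M)$ be the largest value of $\sum_jk_j^{1/3}$ such that $\bigoplus_jU_{1,k_j+1}$ is a minor of $M$.

If $M$ has no loops, the layers partition the $K-r$ unselected arms. Concavity then gives

$$(K-r)^{1/3}\le\Lambda(M)\le r^{2/3}(K-r)^{1/3}.\tag{1}$$

The batching bound thus corresponds to layers of equal size.

### 3.1 PROPERTIES OF GREEDY LAYERS

**Lemma 1.**

(a) Choosing one arm from each set $L_j\cup\{a_j\}$ always gives a basis.

(b) For every $S\subseteq E$, we have $\Lambda(M|S\oplus M/S)=\Lambda(M|S)+\Lambda(M/S)\le\Lambda(M)$.

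Part (a) supplies separate bandit problems for the lower bound. Part (b) lets the policy split the matroid adaptively without increasing the coefficient.

The next result compares $\Lambda$ with $\gamma$, which gives our lower bound for zero prices. A matroid is *paving* if all sets of fewer than $r$ arms are independent. It is *laminar of depth $D$* if it is defined by quotas on sets that are pairwise nested or disjoint, with each arm in at most $D$ of the sets.

**Proposition 1.**

(a) If $M$ is paving, then $\Lambda(M)\le2\gamma(M)$.

(b) If $M$ is laminar of depth $D$, then $\Lambda(M)\le D\gamma(M)$.

(c) If $M$ is graphic, then $\Lambda(M)=O(\gamma(M)\log K)$.

The proofs are in Sections B.1 and B.2.

## 4 ONLINE SELECTION: BANDIT POLICY

Section B.3 reduces the problem to the following setting. The matroid has no loops and at most $K$ arms, all losses lie in $[0,K]$, and the loss sequence is drawn from a known prior with finite support. Let $A^*$ be the best basis in hindsight, with ties broken by a fixed rule. Set

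$$\delta=K^{-8},\qquad \kappa=\log(1+1/\delta),\qquad \tau=\lceil K^2T^{1/3}\rceil,\qquad N=\lfloor T/\tau\rfloor.$$

We use $N$ epochs of $\tau$ rounds and keep the last basis during any remaining rounds. Let $\mathbb E_n$ denote expectation given the history before epoch $n$, including the learner's past coins. Let $V_n=\sum_{t\in\text{epoch }n}\ell_t$. We drop the index $n$ when it is clear.

### 4.1 BLOCK DECOMPOSITION

The policy maintains a partition of $E$ into *blocks* $C$. Each block carries a matroid $M_C$ with rank function $\mathrm{rk}_C$. Initially there is one block, carrying $M$. Let $G$ be the indicator that $A^*$ is a basis of $\bigoplus_CM_C$, and define

$$x=\mathbb E_n\mathbf 1_{A^*},\qquad p=\mathbb E_nG,\qquad u=\mathbb E_n[G\mathbf 1_{A^*}],\qquad y=u/p.$$

At the start of each epoch the policy refines the partition:

> While $p\ge3/4$ and some block $C$ has a nonempty proper subset $S$ with $y(S)>\mathrm{rk}_C(S)-\delta$, replace $C$ by the blocks $S$ and $C\setminus S$, carrying $M_C|S$ and $M_C/S$. Then recompute $G,p,u,y$.

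From now on these symbols denote their values after refinement. The epoch is *lost* if $p<3/4$ and *regular* otherwise. Every basis of $\bigoplus_CM_C$ is a basis of $M$. Let $\Pi$ be the orthogonal projection that subtracts from each coordinate the average over its block.

**Lemma 2.** In a regular epoch the following hold.

(a) If $|C|\ge2$, then $y_i\ge\delta$ for all $i\in C$. In particular, $M_C$ has no loops.

(b) If $M_C$ has rank at least two, there is a distribution $\nu_C$ on its bases, with mean $y|_C$, that includes each independent pair with probability at least $\delta/K^3$.

(c) For every arm $e$ and every $\theta\in[0,\delta/2]$, we have $2x-y-\theta\,\Pi\mathbf 1_e\in P(M)$.

A *choice block* is a block of rank one with at least two arms, in a regular epoch. These are the only blocks whose arms must be compared by switching. The first choice block to contain an arm is that arm's *founding block*. Since the partition is only ever refined, founding blocks are disjoint, and all arms of a choice block $C$ have the same founding block $C^\circ$. Put

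$$b_C=\big\lceil (T/(\kappa|C^\circ|))^{1/3}\big\rceil.$$

### 4.2 SPLIT-AND-TILT POLICY AND ANALYSIS

**Algorithm 1 (Split-and-Tilt).** In each epoch, refine the partition and toss a fair coin $\chi\in\{0,1\}$.

*If $\chi=0$, probe.* Let $z=2x-y$ in a regular epoch and $z=x$ in a lost epoch. Independently draw a uniform round $s$ of the epoch and a uniform arm $e$.

1. Before round $s$, hold a basis drawn with mean $z$.
2. In round $s$, play a basis containing $e$.
3. After round $s$, hold a basis drawn with mean $z-\frac{\delta}{2K}\ell_s(e)\,\Pi\mathbf 1_e$. In a lost epoch, use mean $z$ instead.

*If $\chi=1$, sample.* In a lost epoch, hold a basis drawn with mean $x$. In a regular epoch, treat the blocks independently.

1. In a singleton block, hold the unique basis of $M_C$.
2. In a block of rank at least two, hold a basis drawn from $\nu_C$.
3. In a choice block, draw an arm from $y|_C$, and redraw it independently every $b_C$ rounds.

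Let $\rho_n=\mathbb E_n\langle x-\mathbf 1_{A^*},V\rangle$. This is the regret of holding one posterior sample throughout the epoch.

**Proposition 2.** The conditional expected regret of epoch $n$, including switching costs, is at most $\rho_n+3K^2$ if the epoch is lost. If the epoch is regular, it is at most

$$\rho_n+3K^2+\sum_{\text{choice blocks }C}\frac{\tau}{b_C}-\frac{\delta}{8K^2\tau}\,\mathbb E_n\|\Pi V\|^2.$$

The negative term comes from the tilt after the probe. It leads to our main theorem.

**Theorem 1.** For every matroid $M$, price vector $c$ and horizon $T$,

$$R_T(M,c)=O\big(\Lambda(M)(\log K)^{1/3}T^{2/3}+K^{36}T^{1/3}\big).$$

The full proof is in Sections B.3–B.5. It divides $\rho_n$ into three parts. Comparisons between blocks matter only through the event $G=0$, which is rare. Comparisons within a block of rank at least two use simultaneous observations, and the negative term in Proposition 2 absorbs their second moments. Each founding block then costs about as much as one bandit problem, and Lemma 1(b) bounds the sum of these costs.

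## 5 LOWER BOUNDS AND EXAMPLES

**Theorem 2.** There is an absolute constant $T_0$ such that the following hold for every matroid $M$ and every $T\ge\max\{K,T_0\}$.

(a) For some $c\in\{0,\dots,r\}^E$, we have $R_T(M,c)=\Omega(\Lambda(M)T^{2/3}/\log T)$.

(b) $R_T(M,0)=\Omega(\gamma(M)T^{2/3}/\log T)$.

The proof, in Section B.6, places an independent random walk on each layer or parallel class. It also shows that playing two arms of one class together is too expensive to help.

**Corollary 1.** Let $T\ge\max\{K^{108},T_0\}$. For every matroid, $\sup_cR_T(M,c)$ equals $\Lambda(M)T^{2/3}$ up to factors polylogarithmic in $T$. The same is true of $R_T(M,0)$ when $M$ is graphic, paving, or laminar of bounded depth.

This follows from Theorems 1 and 2 and Proposition 1. Note that either $\Lambda(M)\ge1$, or $M$ has a single basis and the regret is zero.

**Revisiting Example 1.** Growing a spanning tree one vertex at a time gives $|L_j|=j-1$. With (1), this shows that $\Lambda(M_1)=\Theta(n^{4/3})$. In $M_2$ only the last layer is nonempty, so $\Lambda(M_2)=\Theta(n^{2/3})$.

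**Example 2 (Quotas with a total budget).** Divide the arms into groups of size $s$. Allow at most $q\le s/2$ arms from each group and $r$ arms in total, where $q\le r\le Kq/s$. At most $r/q$ groups can fill, and filling them one at a time attains this order. Together with (1), this gives

$$\Lambda=\Theta\big((r/q)s^{1/3}+K^{1/3}\big).$$

For a fixed budget, relaxing the quotas therefore lowers the coefficient, even though it enlarges the set of comparators.

## 6 CONCLUSION

The greedy layers of a matroid determine, up to logarithms, its long-horizon minimax regret with switching costs in the worst case over prices. They also determine the regret with zero prices for spanning trees, bounded-depth quotas and paving matroids. The exact rate for arbitrary matroids with zero prices remains open, as do the rate at short horizons and the existence of an efficient policy.

## A NOTATIONAL TABLE

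| Notation | Meaning |
|---|---|
| $L_j$ | arms made infeasible at greedy step $j$ |
| $\tau,\ N,\ V$ | epoch length, number of epochs, epoch loss vector |
| $G,\ p$ | indicator that $A^*$ respects the blocks, and its posterior mean |
| $x,\ u,\ v$ | posterior means of $\mathbf 1_{A^*}$, $G\mathbf 1_{A^*}$, $(1-G)\mathbf 1_{A^*}$ |
| $y$ | $u/p$ |
| $x',u',v',p'$ | means of the same random variables under $\mathbb E_{n+1}$ |
| $\Pi$ | subtraction of block averages |
| $b_C$ | time between redraws in choice block $C$ |

## B PROOFS

### B.1 PROOF OF LEMMA 1

(a) Let $e_j\in L_j\cup\{a_j\}$. By induction and the exchange property, $\mathrm{cl}\{e_1,\dots,e_j\}=\mathrm{cl}\{a_1,\dots,a_j\}$ for all $j$. Thus the $r$ chosen arms span $M$.

(b) Closure in a direct sum is computed separately in each summand, which gives the equality. For the inequality, concatenate an ordered basis of $M|S$ with an ordered basis of $M/S$. The result is an ordered basis of $M$. Each of its layers contains the corresponding layer of $M|S$ or $M/S$, because $\mathrm{cl}_{M|S}(X)=\mathrm{cl}(X)\cap S$ and $\mathrm{cl}_{M/S}(X)=\mathrm{cl}(S\cup X)\setminus S$. ∎

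### B.2 PROOF OF PROPOSITION 1

Fix an ordered basis attaining $\Lambda(M)$, and write $\gamma=\gamma(M)$.

**(a)** Contracting $a_1,\dots,a_{j-1}$ makes the arms of $L_j\cup\{a_j\}$ parallel, so $|L_j|^{1/3}\le\gamma$. In a paving matroid, only $L_{r-1}$ and $L_r$ can be nonempty.

**(b)** Let $e\in L_j$. The set $\{a_1,\dots,a_j,e\}$ violates some quota, and removing either $a_j$ or $e$ repairs it. That quota set therefore contains both arms and becomes full at step $j$. The sets that become full at step $j$ all contain $a_j$, so they are nested. Let $S_j$ be the largest. The fundamental circuit of $e$ lies in $S_j$ and contains $a_j$.

The sets $S_j$ are distinct. Group them by the number of quota sets that contain them. There are at most $D$ groups, and sets in one group are disjoint. Choose a group $J$ with $\sum_{j\in J}|L_j|^{1/3}\ge\Lambda(M)/D$, and contract all $a_i$ with $i\notin J$. For $j\in J$, every arm of $L_j$ is now parallel to $a_j$, while the arms $a_j$ remain independent. This gives the required minor.

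**(c)** Let $n_k$ be the number of layers with $|L_j|\ge k$. We show that $n_kk^{1/3}\le8\gamma$ for $k\ge8$, and that $n_1=O(\gamma\log K)$. This suffices, because

$$\Lambda(M)\le2n_1+\sum_{k\in\{8,16,\dots\},\ k\le K}n_k(2k)^{1/3}.$$

Fix $k$ with $n=n_k\ge1$. Contract every $a_j$ with $|L_j|<k$. Keep $k+1$ edges from each remaining set $L_j\cup\{a_j\}$, and delete all other edges. Identify one vertex from each component, which does not change the matroid. By Lemma 1(a), the resulting multigraph $H$ has $n+1$ vertices and is a union of $k+1$ edge-disjoint spanning trees.

*Case I: $k\ge8$.* Take a maximum cut $(X,Y)$ of $H$ with $|Y|\ge|X|$, and keep only its edges. Every vertex retains at least $(k+1)/2$ edges. Start with the vertices of $X$ as singleton clusters, and process the vertices of $Y$ in turn.

- If a vertex has neighbors in at least three clusters, contract one edge to each of three of them. This lowers the number of clusters by two.
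- Otherwise, it has at least $(k+1)/4\ge1+k/8$ edges to a single cluster. Keep these edges.

In both cases, delete the other edges of the vertex. The first case occurs at most $|X|/2$ times. Hence at least $|Y|/2\ge n/4$ vertices end up attached by a single parallel class each. These classes form a direct sum, so $\gamma\ge(n/4)(k/8)^{1/3}$.

*Case II: $k=1$.* We use the following observation. If a minor of $H$ has disjoint vertex sets $X',Y'$, and every vertex of $Y'$ has two edges to $X'$, then

$$\gamma\ge|Y'|-|X'|.\tag{2}$$

To see this, process $Y'$ as above. Keep the two edges when they reach the same cluster, and contract them otherwise. The second event occurs at most $|X'|$ times.

The Erdős–Pósa theorem says that a graph with at most $\nu$ vertex-disjoint cycles has a set of $O(\nu\log(\nu+1))$ vertices meeting every cycle. Disjoint cycles contract to a direct sum of copies of $U_{1,2}$. Thus there is a vertex set $X$ with $|X|=O(\gamma\log K)$ such that $H-X$ is a forest.

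Say that this forest has $f$ components. Any vertex set $Z$ spans at most $2|Z|$ edges of $H$. Hence the number of edges between $X$ and the forest is at least

$$2n-2|X|-(n+1-|X|-f)=n-1-|X|+f.$$

Regard each such edge as a path from $X$ into the forest. Root each tree and process its vertices from the leaves upward.

- If at least two paths end at the current vertex, stop them there and put the vertex in a set $Y$.
- If exactly one path ends there, extend it to the parent, or discard it if the vertex is a root.

At least $n-1-|X|$ paths survive. They join $X$ to $Y$, and their interiors are disjoint and avoid $X\cup Y$.

Contracting each path to one edge and applying (2) gives $|Y|\le\gamma+|X|$. Alternatively, note that at most $2(|X|+|Y|)$ of the paths consist of a single edge. Contract each of the others to two edges, and apply (2) to $X\cup Y$ and the midpoints. This gives

$$\gamma\ge n-1-|X|-3(|X|+|Y|).$$

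Together, these bounds give $n\le1+4\gamma+7|X|=O(\gamma\log K)$. ∎

### B.3 REDUCTIONS FOR THEOREM 1

We may assume that $\Lambda(M)\ge1$. Holding a basis of minimum price has regret at most $KT$, which proves the theorem when $T<4096\kappa^2K^8$. For larger $T$, every possible choice block satisfies

$$b_C^2\ge8\tau,\qquad b_C\le2\big(T/(\kappa|C^\circ|)\big)^{1/3}.\tag{3}$$

*Prices.* Sort the arms by price, and cut the list wherever consecutive prices differ by more than one. Arms before a cut always have smaller losses than arms after it. By the greedy algorithm, the best basis survives splitting along all these prefixes, so we restrict play to the split matroid. By Lemma 1(b), this does not increase $\Lambda$.

All remaining bases contain equally many arms from each segment of the list. Subtracting each segment's lowest price therefore leaves the regret unchanged. Losses now lie in $[0,K]$. Finally, we delete the loops.

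*Prior.* The learner can replace each observation by $c_e+\mathrm{Bernoulli}(\ell_t(e)-c_e)$. This simulates a random sequence with values in $c+\{0,1\}^E$. The learner's expected loss is unchanged, and the expected loss of the best basis in hindsight can only decrease. It therefore suffices to treat such sequences. The game is then finite. By von Neumann's minimax theorem, it suffices to bound the regret under each known prior.

### B.4 PROOFS OF LEMMA 2 AND PROPOSITION 2

*Proof of Lemma 2.* In a regular epoch, $y(S)\le\mathrm{rk}_C(S)-\delta$ for every nonempty proper subset $S$ of a block $C$.

(a) We have $y_i=\mathrm{rk}_C(C)-y(C\setminus\{i\})\ge\delta$.

(b) Choose an independent pair uniformly at random and extend it to a basis of $M_C$. Let $z$ be the mean of this basis, and put $z'=y|_C+\frac{\delta}{K-\delta}(y|_C-z)$. For proper $S\subset C$, we have $y(S)-z(S)\le K-1$, so $z'\in P(M_C)$. Since $y|_C=\frac\delta Kz+(1-\frac\delta K)z'$, the corresponding mixture has the required properties.

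(c) The vector $-\Pi\mathbf 1_e$ sums to zero on each block and to at most one on any set. Hence $y-\theta'\Pi\mathbf 1_e$ lies in $P(\bigoplus_CM_C)\subseteq P(M)$ for $\theta'\in[0,\delta]$. Write $x=py+(1-p)z_0$ with $z_0\in P(M)$. Then

$$2x-y-\theta\Pi\mathbf 1_e=(2p-1)\Big(y-\frac{\theta}{2p-1}\Pi\mathbf 1_e\Big)+2(1-p)z_0.$$

This lies in $P(M)$ because $2p-1\ge1/2$. ∎

*Proof of Proposition 2.* Condition on the history and the loss sequence. Apart from the probe round and the tilt, the two branches together have mean action $x$. The probe round adds at most $K^2$. Switching costs at most $3K$, plus $\tau/b_C$ for each choice block.

In a regular epoch, the tilt changes the expected loss by

$$-\frac12\cdot\frac{\delta}{2K\tau|E|}\sum_{s<t}\langle\Pi\ell_s,\Pi\ell_t\rangle=-\frac{\delta}{8K\tau|E|}\Big(\|\Pi V\|^2-\sum_t\|\Pi\ell_t\|^2\Big),$$

where $s$ and $t$ range over the epoch. Since $\|\Pi\ell_t\|^2\le|E|K^2$, this is at most $1-\frac{\delta}{8K^2\tau}\|\Pi V\|^2$. Finally, $K^2+3K+1\le3K^2$. ∎

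### B.5 PROOF OF THEOREM 1

Let $v=x-u$. A prime denotes the mean of the same random variable under $\mathbb E_{n+1}$. For example, $u_n'=\mathbb E_{n+1}[G_n\mathbf 1_{A^*}]$.

**Step 1: Movement of the posterior.** On the event $G=1$, the quantity $\mathrm{rk}_C(S)-|A^*\cap S|$ is a nonnegative integer. By Markov's inequality, each split lowers $p$ by at most $\delta$. There are fewer than $K$ splits in total, so $\mathbb P(G_n=0)\le K\delta$ for all $n$. Consequently,

$$\mathbb P(\text{epoch }n\text{ is lost})\le4K\delta.\tag{4}$$

If $0\le Z_1\le\dots\le Z_N$ are bounded random variables, then

$$\sum_n\mathbb E(\mathbb E_{n+1}Z_n-\mathbb E_nZ_n)^2=\sum_n\mathbb E\big[(\mathbb E_{n+1}Z_n)^2-(\mathbb E_nZ_n)^2\big]\le\mathbb EZ_N^2.$$

Indeed, the sum telescopes once we use $\mathbb E_{n+1}Z_n\le\mathbb E_{n+1}Z_{n+1}$. Apply this to $1-G_n$ and to the coordinates of $\mathbf 1_{A^*}$ and $(1-G_n)\mathbf 1_{A^*}$. We get

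$$\sum_n\mathbb E(p'-p)^2\le K\delta,\qquad\sum_n\mathbb E\|x'-x\|^2\le K,\qquad\sum_n\mathbb E\|v'-v\|^2\le K^2\delta.\tag{5}$$

Since $u=x-v$, it follows that $\sum_n\mathbb E\|u'-u\|^2\le4K$.

**Step 2: Estimators.** Let $Z$ and $D$ be functions of the loss sequence and the history before epoch $n$. Suppose that $\hat D$ is known after the epoch and has mean $D$ given the loss sequence and that history. Two applications of the tower property give

$$\mathbb E_n[(\mathbb E_nZ-Z)D]=\mathbb E_n[(\mathbb E_nZ-Z)\hat D]=\mathbb E_n[(\mathbb E_nZ-\mathbb E_{n+1}Z)\hat D].\tag{6}$$

We use three such estimators.

*The probe.* The vector $\hat V=2(1-\chi)|E|\tau\,\ell_s(e)\mathbf 1_e$ is unbiased for $V$. It has at most one nonzero coordinate, which is at most $Q:=2K^2\tau$.

*Blocks of rank at least two.* An independent pair $\{i,j\}$ is held throughout the sampling branch with a known probability, which is at least $\delta/(2K^3)$ after accounting for $\chi$. Also, $|V_i-V_j|\le2\|\Pi V\|$. Importance weighting therefore gives an unbiased estimator of $V_i-V_j$ of magnitude at most $4K^3\|\Pi V\|/\delta$.

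For a parallel pair, choose a third arm of the block that is parallel to neither, and add two such estimators. Averaging over $j\in C$ then gives an unbiased estimator $\hat D_i$ of $(\Pi V)_i$ with

$$|\hat D_i|\le8K^3\|\Pi V\|/\delta.\tag{7}$$

On singleton blocks, set $\hat D_i=0$.

*Choice blocks.* The redraws divide the epoch into segments $k$ of length at most $b_C$. Let $I_k$ be the arm drawn for segment $k$, and let $h_{k,i}\in[0,b_C]$ be the sum of $\ell_t(i)-c_i$ over that segment. The observable quantity

$$2\chi\Big(\tau c_i+\sum_k\frac{\mathbb 1\{I_k=i\}}{y_i}h_{k,i}\Big)=2\chi V_i+2\xi_i,\qquad \xi_i:=\chi\sum_k\Big(\frac{\mathbb 1\{I_k=i\}}{y_i}-1\Big)h_{k,i},$$

is unbiased for $V_i$. The draws are independent and $\sum_kh_{k,i}\le\tau$, so

$$|y_i\xi_i|\le\tau,\qquad\mathbb E_n(y_i\xi_i)^2\le y_ib_C\tau/2.\tag{8}$$

For notation only, put $\hat D_i=2\chi(\Pi V)_i$ on choice blocks. Then (7) holds for all arms.

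**Step 3: Decomposing $\rho_n$.** In a lost epoch, (6) gives $\rho_n\le Q\,\mathbb E_n\|x'-x\|$.

In a regular epoch,

$$\rho_n=\mathbb E_n\langle v-(1-G)\mathbf 1_{A^*},V\rangle+\mathbb E_n\langle u-G\mathbf 1_{A^*},V\rangle.$$

Let $m_i=\mathrm{rk}_C(C)/|C|$ for $i\in C$. The block averages of $u-G\mathbf 1_{A^*}$ form the vector $(p-G)m$, and those of $u-u'$ form $(p-p')m$. Let $E_1$ be the union of the choice blocks, and write $m=m^{(1)}+m^{(2)}$ for the parts of $m$ on and off $E_1$.

We apply (6) as follows. For the first term of $\rho_n$, use the probe. For the second term, use the choice-block estimator on $E_1$. Off $E_1$, use $\hat D$ for $\Pi V$ and the probe for the block averages. This yields

$$\rho_n=\mathbb E_n\Big[\langle v-v',\hat V\rangle+(p-p')\big(\langle m^{(2)},\hat V\rangle+2\chi\langle m^{(1)},V\rangle\big)+\langle u-u',\hat D\rangle+2\sum_{i\in E_1}(u_i-u_i')\xi_i\Big].\tag{9}$$

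**Step 4: Rare events.** The first two terms of (9) are together at most $Q(\|v'-v\|+2|p'-p|)$. By (5) and Cauchy–Schwarz, their expected total is at most $3QK\sqrt{N\delta}$. By (4) and (5), the expected sum of $\rho_n$ over lost epochs is at most $2QK\sqrt{N\delta}$. Moreover,

$$QK\sqrt{N\delta}\le2K^3\sqrt{\tau T\delta}\le3T^{2/3}.$$

These contributions are therefore $O(T^{2/3})$.

**Step 5: Persistent variation.** By (7) and the inequality of arithmetic and geometric means,

$$\langle u-u',\hat D\rangle\le\frac{8K^{7/2}}{\delta}\|u'-u\|\,\|\Pi V\|\le\frac{\delta}{8K^2\tau}\|\Pi V\|^2+\frac{128K^9\tau}{\delta^3}\|u'-u\|^2.$$

The first term cancels the negative term in Proposition 2. The second has expected total at most $512K^{34}\tau=O(K^{36}T^{1/3})$.

**Step 6: Choice blocks.** For $\beta>-1$ and $|\alpha|\le1/2$,

$$\alpha\beta\le\beta-\log(1+\beta)+\alpha^2.$$

Indeed, the maximum over $\beta$ of $\alpha\beta-\beta+\log(1+\beta)$ is $-\alpha-\log(1-\alpha)\le\alpha^2$.

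For an arm $i$ in a choice block $C$, take

$$\beta=\frac{u_i'-u_i}{u_i+\delta},\qquad\alpha=-\frac{2(u_i+\delta)\xi_i}{b_C^2}.$$

Lemma 2(a) gives $u_i+\delta\le2y_i$, so $|\alpha|\le1/2$ by (3) and (8). Let $\phi(w)=-\log(w+\delta)$. Using $\mathbb E_n\beta=0$ and (8), we obtain

$$\mathbb E_n\big[2(u_i-u_i')\xi_i\big]\le b_C^2\,\mathbb E_n\big[\phi(u_i')-\phi(u_i)\big]+\frac{8y_i\tau}{b_C}.\tag{10}$$

The expected increment of $\phi$ is nonnegative in every epoch, by Jensen's inequality. We may therefore sum it over all epochs from the one in which the founding block of $i$ appears. The multiplier $b_C=b_{C^\circ}$ is known at that time and never changes.

Since $G_{n+1}\le G_n$, we have $u_{n+1,i}\le u'_{n,i}$, and hence $\phi(u'_{n,i})\le\phi(u_{n+1,i})$. The sum thus telescopes. As $\phi$ varies by $\kappa$ on $[0,1]$, the first terms of (10) have expected total at most $\mathbb E\sum_{C^\circ}\kappa|C^\circ|b_{C^\circ}^2$.

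Ranks add under splitting, so a founding block contains at most one choice block at any time. The second terms of (10), together with the redraw costs in Proposition 2, therefore total at most $9T/b_{C^\circ}$ for each founding block. By (3), choice blocks contribute at most

$$\mathbb E\sum_{C^\circ}\Big(\kappa|C^\circ|b_{C^\circ}^2+\frac{9T}{b_{C^\circ}}\Big)\le13\kappa^{1/3}T^{2/3}\,\mathbb E\sum_{C^\circ}|C^\circ|^{1/3}.$$

The founding blocks are disjoint nodes in the tree of splits, and each carries the matroid $U_{1,|C^\circ|}$. Repeated use of Lemma 1(b) gives $\sum_{C^\circ}(|C^\circ|-1)^{1/3}\le\Lambda(M)$ on every sample path. Since $|C^\circ|\ge2$, the contribution is $O(\Lambda(M)(\log K)^{1/3}T^{2/3})$.

Finally, the overhead in Proposition 2 totals $3K^2N\le3T^{2/3}$, and the leftover rounds cost at most $K^2\tau$. Adding these to Steps 4–6 proves the theorem. ∎

### B.6 PROOF OF THEOREM 2

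Call disjoint sets $C_1,\dots,C_q$, each with at least two arms, a *hard family* if there is a vector $\mu\in c+[0,1]^E$ with the following two properties.

1. $\mu_e=c_e+1/2$ on $\bigcup_jC_j$.
2. Every choice of one arm from each $C_j$ extends to a basis $A^\circ$ such that, for all bases $A$ and all $\omega=\mu+\sum_jw_j\mathbf 1_{C_j}$ with $|w_j|\le1/16$,

$$\omega(A)\ge\omega(A^\circ)+\frac18\sum_j(|A\cap C_j|-1)_+.\tag{11}$$

**Lemma 3.** For a hard family and $T\ge\max\{K,T_0\}$,

$$R_T(M,c)=\Omega\Big(\sum_j|C_j|^{1/3}\,\frac{T^{2/3}}{\log T}\Big).$$

*Proof.* Set

$$d=\lfloor\log_2T\rfloor+1,\qquad\sigma=\frac1{64d},\qquad\varepsilon_j=\sigma\,(|C_j|/T)^{1/3}.$$

Then $\varepsilon_j\le1/64$, and $\varepsilon_jT\ge1$ if $T_0$ is large enough.

Let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. The multi-scale walk has $W_0=0$ and $W_t=W_{\pi(t)}+\mathcal N(0,\sigma^2)$, with independent increments. By Dekel et al. (2014, Lemma 2), each $W_t$ is a sum of at most $d$ increments, and each $s$ satisfies $\pi(t)<s\le t$ for at most $d$ values of $t\le T$.

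*The losses.* Independently for each class $C_j$, draw such a walk $W_{j,\cdot}$. With probability $1/2$ the class has no winner, and otherwise it has a uniformly random winner. For $e\in C_j$, set

$$\tilde\ell_t(e)=\mu_e+W_{j,t}+Z_{t,e}-\varepsilon_j\mathbb 1\{e\text{ is the winner}\},$$

where the $Z_{t,e}$ are independent $\mathcal N(0,\sigma^2)$ variables. For all other arms, set $\tilde\ell_t(e)=\mu_e$ and $Z_{t,e}=0$. The actual losses are these values clipped to $c+[0,1]^E$. It suffices to consider a deterministic policy.

*Separating the classes.* Let $\mathcal E$ be the event that all $|W_{j,t}|$ and $|Z_{t,e}|$ are at most $1/16$. No clipping occurs on $\mathcal E$, and

$$\mathbb P(\mathcal E^c)\le4KTe^{-8d}\le4T^{-6}.$$

Let $S_j$ count the rounds $t\ge2$ in which $A_t\cap C_j$ changes. Let $O_j=\sum_t(|A_t\cap C_j|-1)_+$. Let $F_j$ count the rounds in which the class has a winner that is not played. Put

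$$X_j=(S_j+O_j)/8+\varepsilon_jF_j.$$

Take a basis $A^\circ$ as in (11) that contains all the winners. The switching cost is at least $\frac12\sum_jS_j$. Hence, on $\mathcal E$, the regret is at least $\sum_jX_j+\Xi$, where $\Xi=\sum_t(Z_t(A_t)-Z_t(A^\circ))$.

The sum $\Xi$ is a martingale with mean zero and second moment at most $KT$. Also, $\sum_jX_j\le KT$, and comparison with a basis of minimum price shows that the regret is always at least $-KT$. Cauchy–Schwarz and the bound on $\mathbb P(\mathcal E^c)$ now show that the expected regret is at least $\sum_j\mathbb EX_j-1$.

*One class.* It remains to prove that $\mathbb EX_j\ge\varepsilon_jT/16$. Fix $j$ and drop it from the notation. Let $\mathbb P_0$ be the law given that the class has no winner, and $\mathbb P_i$ the law given that its winner is $i$. Put $Y=\mathbb E_0[S+O]$. If $Y\ge\varepsilon T$, the claim is immediate. Assume that $Y<\varepsilon T$.

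Fix $i\in C$. Let $h_t=\mathbb 1\{A_t\cap C=\{i\}\}$ and $h_0=0$. Enlarge the transcript to include all losses outside $C$, the unclipped observations, and a variable $U_t$. This variable equals $W_t$ under $\mathbb P_0$ and $W_t-\varepsilon h_t$ under $\mathbb P_i$.

Given the past, $U_t$ is Gaussian with variance $\sigma^2$ under both laws, and the means differ by $\varepsilon|h_t-h_{\pi(t)}|$. Given $U_t$ as well, the observations have the same law unless $i$ is played together with another arm of $C$. In that case, one Gaussian mean differs by $\varepsilon$. The chain rule and the property of $\pi$ give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{\varepsilon^2}{2\sigma^2}\,\mathbb E_0\Big[d\sum_t\mathbb 1\{h_t\ne h_{t-1}\}+\sum_t\mathbb 1\{i\in A_t,\ |A_t\cap C|\ge2\}\Big]$$

for the laws of the transcript.

Summed over $i\in C$, the bracket is at most $d(1+2S)+2O$, whose mean is at most $3d\varepsilon T$. The average divergence is therefore at most

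$$\frac{3d\varepsilon^3T}{2\sigma^2|C|}=\frac3{128}.$$

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$.

Under $\mathbb P_0$, a uniformly chosen arm of $C$ is played at most $(T+Y)/|C|\le5T/8$ times in expectation. Given that a winner exists, it is therefore played at most $3T/4$ times in expectation. Hence $\mathbb EX\ge\varepsilon T/8$. ∎

*Proof of Theorem 2(a).* Take an ordered basis attaining $\Lambda(M)$. Put $C_j=L_j\cup\{a_j\}$, and set $c_e=j$ on $C_j$ and $c_e=0$ on loops. Let $\mu=c+1/2$. We claim that the sets $C_j$ with at least two arms form a hard family.

Any admissible $\omega$ has a constant value $\omega_j$ on $C_j$, and $\omega_{j+1}-\omega_j\ge7/8$. For a basis $A$, let

$$\Delta_j=j-|A\cap(C_1\cup\dots\cup C_j)|\ge0.$$

Then $\Delta_0=\Delta_r=0$ and $|A\cap C_j|-1=\Delta_{j-1}-\Delta_j\le\Delta_{j-1}$. Summation by parts gives

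$$\omega(A)-\sum_j\omega_j=\sum_{j<r}(\omega_{j+1}-\omega_j)\Delta_j\ge\frac78\sum_j(|A\cap C_j|-1)_+.$$

By Lemma 1(a), any choice of one arm from each $C_j$ is a basis, and its weight is $\sum_j\omega_j$. This proves (11), and Lemma 3 applies. ∎

*Proof of Theorem 2(b).* Write a minor attaining $\gamma(M)$ as $(M/I)|C$, where $I$ is independent and $C$ is the union of the parallel classes $C_1,\dots,C_q$. Let $\mu$ equal $1/4$ on $I$, $1/2$ on $C$, and $3/4$ elsewhere. The set $I$, together with one arm from each class, is a basis of $M|(I\cup C)$. Extend it to a basis $A^\circ$ of $M$.

For any basis $A$, let

$$\Delta_1=|I|-|A\cap I|,\qquad\Delta_2=|I|+q-|A\cap(I\cup C)|.$$

Both are nonnegative, and $\mu(A)-\mu(A^\circ)=(\Delta_1+\Delta_2)/4$.

Let $n_+=\sum_j(|A\cap C_j|-1)_+$, and let $n_-$ be the number of classes that $A$ misses. The union of $I$ with any $k$ classes has rank $|I|+k$. Applying this to the classes that $A$ meets gives $n_+\le\Delta_1$. Since $n_+-n_-=\Delta_1-\Delta_2$, we also have $n_-\le\Delta_2$. Therefore

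$$\omega(A)-\omega(A^\circ)\ge\frac{\Delta_1+\Delta_2}{4}-\frac{n_++n_-}{16}\ge\frac{n_+}{8}.$$

This is (11), and Lemma 3 completes the proof. ∎
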